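# Necessary and Sufficient Conditions on the Response for Strong Consistency of a Recursive Kernel Regression Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive regression estimate $\sum_{i\le n}Y_iK((x-X_i)/h_i)/\sum_{i\le n}K((x-X_i)/h_i)$ is studied for i.i.d. observations and bounded kernels comparable to a non-increasing function of the norm. We determine the bandwidth sequences that give weak pointwise consistency almost everywhere for all distributions with $E|Y|<\infty$, and call them admissible. For a kernel that has a continuous profile and admits such sequences, we find all laws of $Y$ under which strong consistency holds for every admissible sequence and every joint distribution. They are described by the convergence of an entropy-type series. Finiteness of the moment $|Y|\log|Y|\log\log\log|Y|$ is sufficient, and no moment of smaller order is. For kernels of window type the criterion is a different series, and the moment is $|Y|\log\log|Y|$. Finally, when $K(x)=o(\|x\|^{-d})$, the first moment suffices for all non-increasing admissible sequences if and only if the kernel is of window type.

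*AMS subject classification:* 62G08, 62G20, 60F15.

*Key words and phrases:* regression function, recursive kernel estimate, distribution-free consistency, strong law, moment condition.

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent and identically distributed in $R^d\times R$, that $E|Y|<\infty$, and that $X$ has distribution $\mu$. The regression $m(x)=E\{Y|X=x\}$ is estimated by

$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h_i)}{\sum_{i=1}^nK((x-X_i)/h_i)},$$

where $h_i>0$ and $0/0=0$. The estimate is called weakly (strongly) consistent if $\hat m_n(x)\to m(x)$ in probability (almost surely) for almost all $(\mu)$ $x$.

Distribution-free pointwise results for the non-recursive estimate are due to Devroye [4], Greblicki *et al.* [6], and Kozek *et al.* [9]. Algoet and Györfi [1] obtained strong consistency of modified estimates for all integrable $Y$. The recursive estimate was treated by Devroye and Wagner [5] and by Krzyżak and Pawlak [10]. Our starting point is the paper of Greblicki and Pawlak [7], who introduced the conditions

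$$\sum_{i=1}^nh_i^dI_{\{h_i>\varepsilon\}}\Big/\sum_{i=1}^nh_i^d\to0\quad\text{for all }\varepsilon>0,\tag{1}$$

$$\sum_{n=1}^\infty h_n^d=\infty .\tag{2}$$

From these they derived weak consistency for $E|Y|<\infty$ and strong consistency for $E|Y|^{1+\delta}<\infty$. Walk [14] (see also [8, Chap. 25]) removed $\delta$ under additional assumptions on $K$ and $\{h_n\}$, which cover the window kernel with decreasing bandwidths. We show that $\delta$ cannot simply be removed in general, and we determine what replaces it.

All kernels in this article are Borel functions with

$$cH(\|x\|)\le K(x)\le H(\|x\|),\tag{3}$$

where $c>0$, $H\ge0$ is non-increasing, and $H(0)=H(0+)=1$. Up to scaling this is the class of [7], except that we do not require $t^dH(t)\to0$. A kernel is of *window type* if its positive values are bounded away from zero. It is of *continuous type* if $H$ can be taken continuous, as for the Gaussian and Epanechnikov kernels.

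Put $v(h)=\int_{\|y\|\le1}H(\|y\|/h)\,dy$ and $V_n=\sum_{i\le n}v(h_i)$. We call $\{h_n\}$ *admissible* if

$$V_n\to\infty\qquad\text{and}\qquad \frac1{V_n}\sum_{i=1}^nH(\varepsilon/h_i)\to0\quad\text{for all }\varepsilon>0.\tag{4}$$

Theorem 1 shows that (4) is necessary and sufficient for distribution-free weak consistency. For the kernels of [7], it follows from (1) and (2).

To state the main result, let $\Phi(t)=t\log(e+1/t)$, $\Phi(0)=0$, and for $k,s=0,1,\dots$ let

$$\alpha_k=E\{|Y|I_{\{2^k\le|Y|<2^{k+1}\}}\},\qquad \beta_s=2^s\sum_{2^s\le k<2^{s+1}}\alpha_k .$$

Consider the conditions

$$\sum_s\Phi(\beta_s)<\infty,\tag{5}$$

$$\sum_k\Phi(\alpha_k)<\infty.\tag{6}$$

Fix a kernel that has admissible sequences, and fix the law of $Y$. For a kernel of continuous type, strong consistency holds for all admissible sequences and all joint distributions with this marginal if and only if (5) holds. For a kernel of window type the same is true with (6) (Theorems 2 and 3). For the remaining kernels we prove only that (5) is sufficient and (6) is necessary.

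Necessity refers to the whole class of admissible sequences, and a particular sequence may need less. Monotonicity, however, does not in general bring the requirement down to $E|Y|<\infty$. Among kernels with $t^dH(t)\to0$, it does so exactly for those of window type (Theorem 4). If $\mu$ has a density and $K$ is integrable, the first moment suffices for every admissible sequence (Theorem 5).

The sufficiency proof uses the device of Stein and Weiss [12] for adding weak-type estimates. The doubly exponential blocks in (5) are borrowed from the work of Antonov [2] and Arias-de-Reyna [3] on Fourier series. Most of our effort goes into necessity.

## 2. Lemmas

The norm is the Euclidean or the maximum norm, and $S_t(x)$ is the closed ball with center $x$ and radius $t$. For a fixed $x$ we write

$$K_i=K\Big(\frac{x-X_i}{h_i}\Big),\qquad a_i=EK_i,\qquad A_n=1+\sum_{i\le n}a_i,\qquad D_n=\sum_{i\le n}K_i .$$

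For a $\mu$-integrable $f$, let $f^*(x)=\sup_{t>0}\int_{S_t(x)}|f|\,d\mu/\mu(S_t(x))$. We use three standard consequences of the Besicovitch covering theorem; see [11, Chap. 2] and [15, Chap. 10]. The first is

$$\mu\{f^*>t\}\le \frac{C_d}{t}\int|f|\,d\mu ,\tag{7}$$

with $C_d\ge1$ depending only on $d$. The other two are that, a.e. $(\mu)$,

$$\lim_{t\to0}\frac{\int_{S_t(x)}|f-f(x)|\,d\mu}{\mu(S_t(x))}=0,\qquad \inf_{0<t\le1}\frac{\mu(S_t(x))}{t^d}>0.\tag{8}$$

The lemmas below are proved in the Appendix. The first adapts an argument of [6, 7].

**Lemma 1.** *Let $f$ be $\mu$-integrable. For almost all $(\mu)$ $x$:*

(a) $E\{|f(X_i)|K_i\}\le c^{-1}f^*(x)a_i$ *for all $i$;*

(b) $\inf_i a_i/v(h_i)>0$;

(c) *if $\{h_n\}$ is admissible, then $A_n\to\infty$ and $A_n^{-1}\sum_{i\le n}E\{f(X_i)K_i\}\to f(x)$.*

**Lemma 2.** *For any numbers $a_i\ge0$, with $A_n=1+\sum_{i\le n}a_i$,*

$$\sum_ia_i\min\Big(1,\frac{T^2}{A_i^2}\Big)\le3T\quad(T\ge0),\qquad \sum_i\frac{a_i}{A_i}\min\Big(1,\frac T{A_i}\Big)\le2+\log T\quad(T\ge1).$$

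The next lemma is the form in which we use the idea of [12].

**Lemma 3.** *If $\sum_k\Phi(\int|f_k|\,d\mu)<\infty$, then $\sum_kf_k^*<\infty$ a.e. $(\mu)$.*

**Lemma 4.** *Let $\{h_n\}$ be admissible and $E|Y|<\infty$. For almost all $(\mu)$ $x$, we have $D_n/A_n\to1$ almost surely, and the following statements hold.*

(a) *If*

$$Q(x)=\sum_iE\min(1,K_i^2Y_i^2/A_i^2)<\infty,$$

*then $A_n^{-1}\sum_{i\le n}K_iY_i$ and $\hat m_n(x)$ tend to $m(x)$ almost surely. For bounded $Y$, $Q(x)$ is always finite.*

(b) *If $\sum_iP\{|K_iY_i|>TA_i\}=\infty$ for every $T$, then $\limsup_n|\hat m_n(x)|=\infty$ almost surely.*

The last lemma supplies the measures for our counterexamples. A *tree* is a sequence $\mathcal P_0=\{[0,1)\},\mathcal P_1,\dots$ of partitions of $[0,1)$ into intervals such that, at step $g$, each cell of $\mathcal P_{g-1}$ is either kept or cut in two. Let $P_g(u)$ be the cell of $\mathcal P_g$ containing $u$, let $|\cdot|$ denote Lebesgue measure, and let $U$ be uniform on $[0,1)$.

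A weight $w\in(0,1]$ is *attainable* if $w/2\le H\le2w$ on some open interval. The weight $1$ is always attainable. If $H$ is continuous and $H(\infty)=0$, every weight is attainable. If $K$ is not of window type, there are arbitrarily small attainable weights, because the continuity points of $H$ are dense.

**Lemma 5.** *Let $H(\infty)=0$. Suppose that each step $g\ge1$ of a tree carries a finite, possibly empty, set $W_g$ of attainable weights and a number $\bar h_g>0$. Then there are a Borel map $\xi:[0,1)\to R^d$ and numbers $h(g,w)\in(0,\bar h_g]$, $w\in W_g$, such that for $h=h(g,w)$ and every $u$,*

$$K\Big(\frac{\xi(u)-\xi(u')}h\Big)\ge\frac{cw}2\quad\text{for }u'\in P_{g-1}(u),\tag{9}$$

$$EK\Big(\frac{\xi(u)-\xi(U)}h\Big)\le2|P_g(u)|+2w|P_{g-1}(u)|.\tag{10}$$

*The numbers $h(g,w)$ are determined by the first $g$ steps, so later steps may be chosen to depend on them.*

## 3. Weak Consistency

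We begin by identifying the class of bandwidths.

**Theorem 1.** *If $\{h_n\}$ is admissible, the estimate is weakly consistent whenever $E|Y|<\infty$. If it is weakly consistent for all distributions with bounded $Y$, then $\{h_n\}$ is admissible.*

*If $t^dH(t)\to0$, then* (1) *and* (2) *imply admissibility. If $\int K<\infty$, admissibility is equivalent to* (1) *and* (2) *for the sequence $\tilde h_n=\min(h_n,1)$.*

The truncation at $1$ matters. Let $h_n=n$ when $n$ is a power of $2$, and $h_n=n^{-1/(2d)}$ otherwise. This sequence violates (1), yet it is admissible for every integrable kernel. The necessity of (1) asserted in [7] should therefore be read for bounded sequences.

*Proof of Theorem 1.* Assume (4). For an integer $T$, put $f_T(x)=E\{|Y|I_{\{|Y|>T\}}|X=x\}$. By Lemma 4(a), $A_n^{-1}\sum_{i\le n}K_iY_iI_{\{|Y_i|\le T\}}$ converges almost surely to a number within $f_T(x)$ of $m(x)$. By Lemma 1(c), the mean of $A_n^{-1}\sum_{i\le n}K_i|Y_i|I_{\{|Y_i|>T\}}$ tends to $f_T(x)$. Since $f_T\to0$ a.e. $(\mu)$ and $D_n/A_n\to1$, weak consistency follows.

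For the converse, take $X$ uniform on $S_2(0)$ and $\|x\|\le1$. Since $\int_{\|y\|\le3}H(\|y\|/h)\,dy\le3^dv(h)$, the ratio $a_i/v(h_i)$ lies between two positive constants.

Suppose that $V_n$ is bounded, so that $\sum K_i<\infty$ almost surely. Let $Y=\pm1$ be symmetric and independent of $X$. On the event $\{K_1>0\}$, which has positive probability, $\hat m_n(x)$ tends to $\sum K_iY_i/\sum K_i$. Given all the other variables, at most one value of $Y_1$ makes this limit zero. This contradicts consistency, so $V_n\to\infty$.

Next let $0<\varepsilon\le1$, $Y=I_{\{\varepsilon/4<\|X\|\le\varepsilon/2\}}$, and $\|x\|\le\varepsilon/4$. The variances of $D_n$ and $\sum_{i\le n}K_iY_i$ are at most $A_n$. Hence $\hat m_n(x)-A_n^{-1}\sum_{i\le n}EK_iY_i\to0$ in probability. Here $m(x)=0$ and $EK_iY_i\ge cP\{Y=1\}H(\varepsilon/h_i)$, so consistency gives the second part of (4). Larger $\varepsilon$ follow by monotonicity.

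It remains to compare the conditions. If $\{h_n\}$ satisfies (1) and (2), so does $\{\tilde h_n\}$, because then $\sum_{i\le n}\tilde h_i^d\sim\sum_{i\le n}h_i^d$. We always have

$$v(h)\ge v(1)\min(h,1)^d.\tag{11}$$

If $t^dH(t)\to0$, then for any $\varepsilon,\delta>0$ there is $\eta\in(0,1)$ with

$$H(\varepsilon/h_i)\le\delta\tilde h_i^d+\eta^{-d}\tilde h_i^dI_{\{\tilde h_i>\eta\}}.$$

Thus (1) and (2) for $\{\tilde h_n\}$ imply (4).

If $\int K<\infty$, then $t^dH(t)\to0$, and $v(h)\le C\min(h,1)^d$ for some $C$. Choose $t_0>0$ with $H(t_0)\ge1/2$. Then $I_{\{h_i>\varepsilon\}}\le2H(t_0\varepsilon/h_i)$, which gives the reverse implication. ∎

## 4. Strong Consistency

The next two theorems form the main result.

**Theorem 2.** *Let $\{h_n\}$ be admissible. The estimate is strongly consistent if* (5) *holds. For a kernel of window type, it is strongly consistent if* (6) *holds.*

**Theorem 3.** *Let $\{h_r^\circ\}$ be admissible, and let $\nu$ be a law on $R$ with finite mean. Assume that either*

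(a) *$\nu$ violates* (6), *or*

(b) *$K$ is of continuous type and $\nu$ violates* (5).

*Then there are an admissible sequence $\{h_n\}$ and a pair $(X,Y)$, with $Y$ of law $\nu$, such that*

$$\limsup_{n\to\infty}|\hat m_n(x)|=\infty\quad\text{almost surely, for almost all }(\mu)\ x.\tag{12}$$

*If $\{h_r^\circ\}$ tends to zero and satisfies* (2), *then so does $\{h_n\}$, which consequently satisfies* (1).

Thus (5) and (6) are the exact conditions for kernels of continuous type and of window type, respectively. When $t^dH(t)\to0$, they are also exact for the class of sequences satisfying (1) and (2), as the choice $h_r^\circ=r^{-1/d}$ shows.

To express this by moments, put $\psi_1(t)=t\log t\log\log\log t$ and $\psi_2(t)=t\log\log t$ for $t\ge16$, and let both vanish for $t<16$.

**Corollary.** *Let $\psi=\psi_2$ if $K$ is of window type, and $\psi=\psi_1$ otherwise. The following are equivalent:*

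(a) *weak consistency for all distributions with $E\psi(|Y|)<\infty$;*

(b) *strong consistency for all such distributions;*

(c) *admissibility of $\{h_n\}$.*

*Suppose further that $K$ is of continuous or window type and has an admissible sequence. If $\varphi\ge0$ and $\varphi(t)=o(\psi(t))$ as $t\to\infty$, then* (12) *occurs for some admissible sequence and some distribution with $E|Y|+E\varphi(|Y|)<\infty$.*

*Proof of Theorem 2.* Either condition implies $E|Y|<\infty$. By Lemma 4(a), it suffices to show that $Q<\infty$ a.e. $(\mu)$. We split the expectations in $Q$ according to the size of $|Y_i|$. The range $|Y_i|<2$ contributes at most $4\sum a_i/A_i^2<\infty$.

Let $T_s=2^{2^s}$ and $f_s(x)=2^sE\{|Y|I_{\{T_s\le|Y|<T_{s+1}\}}|X=x\}$, so that $\int f_s\,d\mu=\beta_s$. For $|Y_i|<T_{s+1}$,

$$\min\Big(1,\frac{K_i^2Y_i^2}{A_i^2}\Big)\le\frac{K_i|Y_i|}{A_i}\min\Big(1,\frac{T_{s+1}}{A_i}\Big).$$

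By Lemmas 1(a) and 2, the range $T_s\le|Y_i|<T_{s+1}$ contributes at most

$$c^{-1}2^{-s}f_s^*(x)(2+\log T_{s+1})\le4c^{-1}f_s^*(x).$$

Under (5) these bounds are summable a.e. $(\mu)$, by Lemma 3.

Now suppose that the positive values of $K$ are at least $w_0>0$. Let $f_k(x)=2^kP\{2^k\le|Y|<2^{k+1}|X=x\}$, so that $\int f_k\,d\mu\le\alpha_k$. For $|Y_i|<2^{k+1}$,

$$\min\Big(1,\frac{K_i^2Y_i^2}{A_i^2}\Big)\le\frac{K_i}{w_0}\min\Big(1,\frac{4^{k+1}}{A_i^2}\Big).$$

The range $2^k\le|Y_i|<2^{k+1}$ therefore contributes at most $6(cw_0)^{-1}f_k^*(x)$. Since $\Phi$ is increasing, (6) and Lemma 3 finish the proof. ∎

*Proof of Theorem 3.* Since $v$ is bounded, (4) forces $H(\infty)=0$, and Lemma 5 is available. We build a tree and a bandwidth sequence in stages $r=1,2,\dots$, and then apply Lemma 4(b).

**Step 1: parameters.** Let $p_k=\nu\{2^k\le|y|<2^{k+1}\}$, so that $2^kp_k\ge\alpha_k/2$. Stage $r$ uses a finite set $\mathcal K_r$ of integers $k\ge2$ and an integer $J_r\ge1$.

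In case (a), let $\mathcal K_r$ run through the singletons $\{k\}$ with $k\ge2$ and $p_k>0$, in increasing order, and let $J_r=1$.

In case (b), choose a residue class modulo $3$ along which $\sum\Phi(\beta_s)$ diverges. Let $s_1<s_2<\cdots$ be its members with $s\ge1$ and $\beta_s>0$. Put

$$\mathcal K_r=\{k:2^{s_r}\le k<2^{s_r+1},\ p_k>0\},\qquad J_r=2^{s_r-1}.$$

In both cases the sets $\mathcal K_r$ are disjoint, and the weights $2^{-j}$, $0\le j<J_r$, are attainable. Define

$$\kappa_r=\min\mathcal K_r-J_r,\qquad\tau_r=\max\mathcal K_r+3J_r,\qquad\sigma_r=\sum_{k\in\mathcal K_r}2^kp_k,\qquad\gamma_r=\min(\tfrac12,J_r\sigma_r).$$

Then

$$\kappa_r\to\infty,\qquad\sum_{r'<r}2^{\tau_{r'}}=O(2^{\kappa_r}),\qquad\sum_r\Phi(\gamma_r)=\infty.\tag{13}$$

The first two statements are immediate in case (a). In case (b) they follow from $\kappa_r<\tau_r<2^{s_r+2}\le\kappa_{r+1}$. The third holds because $J_r\sigma_r$ is at least $\alpha_k/2$ in case (a) and at least $\beta_{s_r}/4$ in case (b), while $\Phi(t/4)\ge\Phi(t)/4$.

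Choose numbers $R_r\ge1$ with $R_r\to\infty$ and $\sum\Phi(\gamma_r)/R_r=\infty$.

Within a stage we omit the index $r$. Put $\delta=4^{-J}$ and $q=1-\delta$, and let $M$ be the largest integer with $q^M\ge\gamma$. Then $M\ge1$ and $\log(1/\gamma)<(M+1)\log(1/q)\le4M\delta$. Also $\Phi(\gamma)\le3\gamma\log(1/\gamma)$, since $\gamma\le1/2$. Hence

$$\gamma\delta M\ge\Phi(\gamma)/12.\tag{14}$$

**Step 2: the tree.** Cut every cell left by the previous stage into parts of relative lengths $2^kp_k/\sigma$, $k\in\mathcal K$. Cut part $k$ into intervals with lengths in $[\lambda2^k,\lambda2^{k+1}]$, called *boxes of type $k$*. Here $\lambda\le1/R$ is a sufficiently small positive number, common to all cells. These cuts take finitely many steps.

For a box $B$, let $B_l$ be its initial segment of length $q^l|B|$, $0\le l\le M$. We call $B_{l-1}\setminus B_l$ the *$l$th shell* and $B_M$ the *core*. Set

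$$N_l=\Big\lceil\frac1{\lambda Rq^{l-1}}\Big\rceil,\qquad N=J\sum_{l=1}^MN_l .$$

For a box of type $k$,

$$N_l|B_{l-1}|\le2^{k+2}/R.\tag{15}$$

For $l=1,\dots,M$ in turn, do the following. In one step, denoted $g_l$, cut $B_{l-1}$ into $B_l$ and the $l$th shell, simultaneously in all boxes. Then, in finitely many further steps, cut all $l$th shells into cells of length at most $1/N$.

Put $W_{g_l}=\{2^{-j}:0\le j<J\}$. For $g=g_l$, take $\bar h_g$ so small that

$$JN_l\big[\bar h_g^d+H(1/(g\bar h_g))\big]\le2^{-g}.\tag{16}$$

All other steps carry no weights. Lemma 5, applied to the tree formed by all the stages, gives $\xi$ and the numbers $h(g,w)$.

**Step 3: the bandwidths.** Let *group $(l,j)$* consist of $N_l$ copies of $h(g_l,2^{-j})$. List the groups of stage $r$ in order of decreasing $l$ and, for equal $l$, of decreasing $j$. End the stage with the single term $h_r^\circ$. Concatenating the stages gives $\{h_n\}$.

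By (16), the sum of $h_i^d+H(\varepsilon/h_i)$ over all terms that belong to groups is finite for each $\varepsilon>0$. Hence $\{h_n\}$ inherits (4) from $\{h_r^\circ\}$. It also inherits (2) and convergence to zero.

**Step 4: the distribution.** For $k\in\mathcal K_r$, let $G_k$ be the union of the cores of the boxes of type $k$, and put $\theta_k=\gamma/(J2^kq^M)$. Since $|G_k|=q^M2^kp_k/\sigma$,

$$\theta_k\le2^{-k},\qquad\theta_k|G_k|=\frac{\gamma p_k}{J\sigma}\le p_k .$$

Given $U=u$, draw a label that equals $k$ with probability $\theta_kI_{\{u\in G_k\}}$, $k\in\bigcup_r\mathcal K_r$. Let it equal $0$ with the remaining probability, which is at least $1/2$.

Let $\nu_k$ be $\nu$ conditioned on $2^k\le|y|<2^{k+1}$. If the label is $k\ne0$, draw $Y$ from $\nu_k$. If it is $0$, draw $Y$ from the normalization of the non-negative measure $\nu-\sum_k\theta_k|G_k|\nu_k$. Then $Y$ has law $\nu$. Put $X=\xi(U)$, and generate the sample from independent copies of $U$, the label, and $Y$.

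**Step 5: the denominators.** Let $x=\xi(u)$, and suppose that at stage $r$ the point $u$ lies in a box $B$ of type $k$. Let $\ell$ be the number of its shell, with $\ell=M$ on the core. By (10) and (15), the contributions of this stage to $\sum a_i$ obey three bounds.

- If $l>\ell$, then $|P_{g_l-1}(u)|\le1/N$. All such groups together contribute at most $4$.
- If $l\le\ell$, then $P_{g_l-1}(u)=B_{l-1}$. Group $(l,j)$ contributes at most $2^{k+4}/R$.
- If $u$ is in the $l$th shell, then moreover $|P_{g_l}(u)|=\delta|B_{l-1}|$. Group $(l,j)$ contributes at most $2^{k+3}(\delta+2^{-j})/R$.

The whole stage, including $h_r^\circ$, therefore contributes at most

$$b_r(u)=5+2^{k+4}J\ell/R.$$

Regard $u$ as uniformly distributed. The pair formed by its type and its position (shell number or core) at stage $r$ has the same distribution on every cell left by stage $r-1$, and is constant on every cell left by stage $r$. These pairs are consequently independent for different $r$.

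Since $E\ell=\sum_{l\le M}q^{l-1}\le4^J$, we have $Eb_r\le5+16\cdot2^{\tau_r}/R_r=o(2^{\tau_r})$. Put $L_r=1+\sum_{r'<r}b_{r'}$. By (13), $EL_r=\varepsilon_r^22^{\kappa_r}$ for some positive $\varepsilon_r\to0$. The set

$$\Omega_r=\{u:L_r(u)\le\varepsilon_r2^{\kappa_r}\}$$

has measure at least $1-\varepsilon_r$ and is determined by the stages before $r$.

Let $u\in\Omega_r$ lie in the $l$th shell of a box of type $k$, and let the index $i$ belong to group $(l,j)$. Up to time $i$, stage $r$ has used only groups $(l',j')$ with $l'>l$, or with $l'=l$ and $j'\ge j$. Since $J\delta\le2^{-j}$ and $k-j\ge\kappa_r$,

$$A_i\le\varepsilon_r2^{\kappa_r}+4+\frac{2^{k+3}}R(J\delta+2^{1-j})\le\zeta_r2^{k-j},\tag{17}$$

where $\zeta_r=\varepsilon_r+4\cdot2^{-\kappa_r}+24/R_r\to0$.

**Step 6: large terms.** Keep $u$ and $i$ as in (17). Consider the event that $U_i$ lies in the core of the box of $u$ and has label $k$. Its probability is $q^M|B|\theta_k\ge\lambda\gamma/J$. The core is contained in $B_{l-1}=P_{g_l-1}(u)$. So on this event, (9) and (17) give

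$$|K_iY_i|\ge c2^{k-j-1}\ge\frac c{2\zeta_r}A_i.$$

There are $JN_l$ indices in the groups $(l,j)$, $0\le j<J$. The probabilities of their events add up to at least

$$Z_r(u)=\frac{\gamma}{Rq^{l-1}}.$$

Define $Z_r$ by this formula on all $l$th shells, and put $Z_r=0$ on the cores. For every $T$, we have shown that

$$\sum_iP\{|K_iY_i|>TA_i\}\ge\sum_{r:\,2T\zeta_r<c}Z_r(u)I_{\Omega_r}(u).\tag{18}$$

The variables $Z_r$ are independent, and $0\le Z_r\le1$. The $l$th shells have total length $\delta q^{l-1}$, so (14) gives

$$EZ_r=\gamma\delta M/R\ge\Phi(\gamma_r)/(12R_r).$$

Thus $e_n=\sum_{r\le n}EZ_r\to\infty$, and $e_n^{-1}\sum_{r\le n}Z_r\to1$ in probability by Chebyshev's inequality. Since $Z_r$ is independent of $\Omega_r$,

$$E\sum_{r\le n}Z_r(1-I_{\Omega_r})\le\sum_{r\le n}\varepsilon_rEZ_r=o(e_n).$$

The non-decreasing sums $\sum_{r\le n}Z_rI_{\Omega_r}$ therefore tend to infinity in probability, and hence for almost all $u$. By (18), the hypothesis of Lemma 4(b) holds for almost all $(\mu)$ $x$. This proves (12). ∎

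*Proof of the Corollary.* Distinguishing the cases $t\ge s^{-2}$ and $t<s^{-2}$, we get

$$\Phi(t)\le t\log(e+s^2)+\Phi(s^{-2}),\qquad s\ge1.$$

Hence $E\psi_1(|Y|)<\infty$ implies (5), and $E\psi_2(|Y|)<\infty$ implies (6). The equivalence now follows from Theorems 1 and 2.

Let $K$ be of continuous type, let $\varphi=o(\psi_1)$, and put $T_s=2^{2^s}$. Choose integers $n_r\ge3$ such that $n_{r+1}\ge2n_r$, $\sum1/\log n_r\le1$, and $\varphi(T_s)\le2^{-r}\psi_1(T_s)$ for $s\ge n_r$. For $n_r\le s<2n_r$, let $Y=T_s$ with probability $(2^sT_sn_r\log n_r)^{-1}$. Let $Y=0$ otherwise.

Then $EY\le1$. Also $E\varphi(Y)<\infty$, since $\psi_1(T_s)\le2^sT_s\log s$. On the $r$th range of indices, $\beta_s=1/(n_r\log n_r)$, so that range contributes at least $1$ to the series (5). Theorem 3(b) applies.

For a kernel of window type, argue in the same way with $\psi_2$, giving the value $2^k$ probability $(2^kn_r\log n_r)^{-1}$ for $n_r\le k<2n_r$. Then use Theorem 3(a). ∎

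## 5. Strong Consistency under the First Moment

The bandwidths constructed for Theorem 3 oscillate. We now ask whether monotonicity makes $E|Y|<\infty$ sufficient. The positive half of the answer is essentially due to Walk [14], and we include a short proof based on the cones of Stone [13]. Our contribution is the converse.

**Theorem 4.** *Let $t^dH(t)\to0$. If $K$ is of window type, the estimate is strongly consistent whenever $E|Y|<\infty$ and $\{h_n\}$ is non-increasing and admissible. If $K$ is not of window type, then* (12) *holds for some distribution with $E|Y|<\infty$ and some non-increasing sequence $h_n\to0$ satisfying* (2).

*Proof of Theorem 4.* Suppose that the positive values of $K$ are at least $w_0>0$. The balls $O_i(z)=\{x:H(\|x-z\|/h_i)>0\}$ decrease with $i$.

Cover $R^d$ by cones $\Gamma$ with vertex $z$ such that $\|x-x'\|\le\max(\|x-z\|,\|x'-z\|)$ for $x,x'\in\Gamma$. Cones of angular diameter at most $\pi/3$ serve for the Euclidean norm, and orthants for the maximum norm. The number of cones needed depends only on $d$.

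If $x\in\Gamma\cap O_i(z)$ and $j\le i$, then $\Gamma\cap O_j(z)\subset O_j(x)$. Hence $A_i(x)\ge1+w_0\sum_{j\le i}\mu(\Gamma\cap O_j(z))$. By Lemma 2, for every real $y$,

$$\int_\Gamma\sum_i\min\Big(1,\frac{y^2K^2((x-z)/h_i)}{A_i^2(x)}\Big)\mu(dx)\le\frac{3|y|}{w_0}.$$

Sum over the cones and integrate $(z,y)$ with respect to the law of $(X,Y)$. This gives $\int Q\,d\mu<\infty$, and Lemma 4(a) applies.

Now suppose that $K$ is not of window type. For $s\ge1$, put $J=4^s$ and choose attainable weights $w_1<\dots<w_J\le1/2$ with $w_{j+1}\ge2w_j$. Let $\omega_1\le\dots\le\omega_M$ list each $w_j$ exactly $\lceil1/w_j\rceil$ times. Then

$$\sum_{l\le M}\omega_l\ge J,\qquad\sum_{l'\le l}\omega_{l'}^2\le4\omega_l.\tag{19}$$

Put $\pi_0=1$ and $\pi_l=\omega_1\cdots\omega_l$, and note that $J\pi_M\le1$. For $s=1,2,\dots$ in turn, we perform $\lceil1/(J\pi_M)\rceil$ stages *of order $s$*. All stages are numbered consecutively by $r$.

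At stage $r$, let $n_0$ be the number of bandwidths already defined, and put $t=t_r=\max(2^r,(1+n_0)/\omega_1)$. Cut the current cells into boxes with lengths in $[\lambda,2\lambda]$, for a small $\lambda>0$. In a box $B$, let $B_l$ be the initial segment of length $\pi_l|B|$, and define shells and core as before.

For $l=1,\dots,M$, use one step $g_l$, with $W_{g_l}=\{\omega_l\}$, to cut every $B_{l-1}$ into $B_l$ and the $l$th shell. Append to the sequence

$$N_l=\lceil t\omega_l/(\lambda\pi_{l-1})\rceil$$

copies of $h(g_l,\omega_l)$. By Lemma 5, this bandwidth may be taken smaller than $1/r$ and than all its predecessors. End the stage by repeating its last bandwidth $h$ another $\lceil h^{-d}\rceil$ times. The resulting sequence is non-increasing, tends to zero, and satisfies (2). It is admissible by Theorem 1.

Let $X=\xi(U)$. Given $U$, draw label $r$ with probability $1/t_r$ if $U$ lies in a core of stage $r$, and with probability $0$ if it does not. This is possible because $\sum1/t_r\le1$. On label $r$ put $Y=2^st_r$, where $s$ is the order of the stage. If no label is drawn, put $Y=0$. Each stage of order $s$ contributes $2^s\pi_M$ to $EY$, so $EY\le\sum_s2^{s+1}4^{-s}<\infty$.

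Let $x=\xi(u)$ with $u$ in an $l$th shell of stage $r$, and let $i$ be one of the $N_l$ indices attached to $g_l$. For every $l'$ we have $N_{l'}|B_{l'-1}|\le4t\omega_{l'}$. For $l'<l$ we also have $|P_{g_{l'}}(u)|=\omega_{l'}|B_{l'-1}|$. So (10) and (19) give

$$A_i\le1+n_0+16t\sum_{l'<l}\omega_{l'}^2+16t\omega_l\le81t\omega_l .$$

With probability at least $\lambda\pi_M/t$, the point $U_i$ falls in the core of the box of $u$ and has label $r$. In that case (9) gives $K_iY_i\ge c2^sA_i/162$. Over the $N_l$ indices, these probabilities add up to at least

$$Z_r(u)=\pi_M\omega_l/\pi_{l-1}\le1.$$

Put $Z_r=0$ on the cores. As in the proof of Theorem 3, the $Z_r$ are independent. By (19),

$$EZ_r=\pi_M\sum_l(1-\omega_l)\omega_l\ge J\pi_M/2 .$$

The stages of each order thus contribute at least $1/2$ to $\sum EZ_r$. Hence $\sum Z_r=\infty$ for almost all $u$. Since the order $s$ tends to infinity with $r$, Lemma 4(b) yields (12). ∎

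Our last result shows that, for integrable kernels, none of these counterexamples can have a density.

**Theorem 5.** *Let $\int K<\infty$ and $E|Y|<\infty$, and let $\mu$ have a density. Then the estimate is strongly consistent for every admissible sequence.*

*Proof of Theorem 5.* Let $\tilde Q$ be the series $Q$ with $A_i$ replaced by $1+V_i$. By Lemmas 1(b) and 4(a), it suffices to show that $\tilde Q$ is Lebesgue integrable over every ball $G$. The integral over $G$ of its $i$th term is at most

$$h_i^d\,E\int\min\Big(1,\frac{K^2(y)Y^2}{(1+V_i)^2}\Big)dy\quad\text{if }h_i\le1,\qquad |G|\,E\min\Big(1,\frac{Y^2}{(1+V_i)^2}\Big)\quad\text{if }h_i>1 .$$

By (11) and Lemma 2, $\int_G\tilde Q\,dx\le3E|Y|\,(\int K+|G|)/v(1)<\infty$. ∎

## Appendix

*Proof of Lemma 1.* Let $x$ belong to the support of $\mu$ and satisfy (8). We have

$$H(\|x-y\|/h)=\int_0^1I_{\{y\in O_\tau\}}\,d\tau,\qquad O_\tau=\{y:H(\|x-y\|/h)>\tau\}.$$

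Each $O_\tau$ is a non-decreasing union of closed balls centered at $x$. Therefore $\int_{O_\tau}|f|\,d\mu\le f^*(x)\mu(O_\tau)$. Integrating over $\tau$ and using (3) gives (a).

By (8), $\mu(O_\tau\cap S_1(x))\ge c(x)|O_\tau\cap S_1(x)|$, with $c(x)>0$ independent of $\tau$ and $h$. Integrating over $\tau$ gives (b), and hence $A_n\to\infty$ under (4).

Let $\eta(\varepsilon)$ be the supremum, over $t\le\varepsilon$, of the first ratio in (8). Apply the argument for (a) to $|f-f(x)|$ on $S_\varepsilon(x)$, and bound the kernel by $H(\varepsilon/h_i)$ outside this ball. We obtain

$$\sum_{i\le n}E\{|f(X_i)-f(x)|K_i\}\le c^{-1}\eta(\varepsilon)A_n+\big(E|f(X)|+|f(x)|\big)\sum_{i\le n}H(\varepsilon/h_i).$$

The last sum is $o(A_n)$ by (b) and (4). Letting $\varepsilon\to0$ proves (c). ∎

*Proof of Lemma 2.* Let $T>0$. We have $a_i/A_i\le\log(A_i/A_{i-1})$ and $a_i/A_i^2\le1/A_{i-1}-1/A_i$. Over the indices with $A_i\le T$, the sum of $a_i$ is at most $T$ and, for $T\ge1$, the sum of $a_i/A_i$ is at most $\log T$. Over the other indices, $\sum a_i/A_i^2\le2/T$: the first term is at most $1/T$, and the rest telescope. Both inequalities follow. ∎

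*Proof of Lemma 3.* Put $c_k=\int|f_k|\,d\mu$. By (7),

$$\int\min(1,f_k^*)\,d\mu\le C_d\int_0^1\min(1,c_k/t)\,dt\le2C_d\Phi(c_k).$$

Hence $\sum\min(1,f_k^*)$ is finite a.e. $(\mu)$. Each $f_k^*$ is finite a.e. by (7), so $\sum f_k^*$ is finite a.e. as well. ∎

*Proof of Lemma 4.* Let $Q(x)<\infty$ and put $Z_i=K_iY_iI_{\{|K_iY_i|\le A_i\}}$. Both $\sum P\{Z_i\ne K_iY_i\}$ and $\sum\operatorname{var}(Z_i)/A_i^2$ are at most $Q(x)$. By the Borel–Cantelli lemma and Kolmogorov's criterion,

$$A_n^{-1}\sum_{i\le n}(K_iY_i-EZ_i)\to0\quad\text{almost surely.}$$

Let $f_T(x)=E\{|Y|I_{\{|Y|>T\}}|X=x\}$. Once $A_i\ge T$, we have $|EK_iY_i-EZ_i|\le E\{f_T(X_i)K_i\}$. Apply Lemma 1(c) to $m$ and to $f_T$, and let $T\to\infty$ through the integers. This gives $A_n^{-1}\sum_{i\le n}EZ_i\to m(x)$, and so $A_n^{-1}\sum_{i\le n}K_iY_i\to m(x)$ almost surely.

If $|Y|\le T$, then $Q(x)\le T^2\sum a_i/A_i^2\le T^2$. The case $Y\equiv1$ shows that $D_n/A_n\to1$, which completes (a).

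Under the hypothesis of (b), the second Borel–Cantelli lemma gives $\limsup|K_nY_n|/A_n=\infty$ almost surely. Since $K_nY_n=D_n\hat m_n(x)-D_{n-1}\hat m_{n-1}(x)$ and $D_{n-1}\le D_n\sim A_n$, the sequence $\hat m_n(x)$ cannot be bounded. ∎

*Proof of Lemma 5.* Start with $\rho_0=1$ and $\eta_0=1/2$. At step $g$, choose $\eta_g\in(0,1/2]$ and numbers $t_w>0$, $w\in W_g$, such that

$$w/2\le H\le2w\quad\text{on }[(1-\eta_g)t_w,(1+\eta_g)t_w].$$

Then choose $0<\rho_g\le\eta_{g-1}\rho_{g-1}/2$ and put $h(g,w)=\rho_g/t_w$. Take $\rho_g$ so small that, for all $w\in W_g$,

$$h(g,w)\le\bar h_g,\qquad H\Big(\frac{\rho_{g-1}}{2h(g,w)}\Big)\le\min_u|P_g(u)|.\tag{20}$$

These choices involve only the first $g$ steps, and they ensure that $\sum_{g'>g}\rho_{g'}\le\eta_g\rho_g$.

Let $\chi_g(u)=1$ if the cell of $u$ is cut at step $g$ and $u$ lies in its right-hand part, and let $\chi_g(u)=0$ otherwise. Define

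$$\xi(u)=\Big(\sum_{g\ge1}\rho_g\chi_g(u),0,\dots,0\Big).$$

Fix $h=h(g,w)$ and write $\Delta=\|\xi(u)-\xi(u')\|$. There are three cases.

- If $u'\in P_g(u)$, then $\Delta\le\eta_g\rho_g$, so $w/2\le H(\Delta/h)\le1$.
- If $u'\in P_{g-1}(u)\setminus P_g(u)$, then $|\Delta-\rho_g|\le\eta_g\rho_g$, so $w/2\le H(\Delta/h)\le2w$.
- If $u'\notin P_{g-1}(u)$, the two points were separated at an earlier step. Then $\Delta\ge\rho_{g-1}/2$, and $H(\Delta/h)\le|P_g(u)|$ by (20).

Together with (3), these bounds give (9) and (10). ∎
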